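# Contextual Bandits with a Linear Optimal Policy: Efficient Algorithms for Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with $K$ actions and adversarial contexts, where the best action is given by a linear classifier with margin $\gamma$. The rewards follow no model, and the learner has no optimization oracle. It has been open how small the regret of a polynomial-time learner can be. We answer this for every fixed $K$. The answer depends on whether the best action can be tied.

1. If the best action beats the others by a fixed gap, we achieve regret $2^{O(\log^2(1/\gamma))}\,T^{1-\Omega(\sqrt\gamma)}$ over $T$ rounds.
2. If ties are allowed, we achieve regret $O(T^{1-\Omega(\gamma)})$.

Assuming subexponential hardness of Learning with Errors, the power of $\gamma$ in the first exponent is optimal for all $K\ge2$, and in the second for all $K\ge3$. A single kernel algorithm attains both bounds without knowing the margin or the gap.

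## 1 Introduction

This paper is about *Contextual Bandits with a Linear Optimal Policy*. A learner faces an adversary for $T$ rounds. In each round it sees a context, selects an action from $[K]=\{1,\dots,K\}$, and finds out the reward of that action alone.

> **Protocol 1: Contextual bandits**
>
> For $t=1,2,\dots,T$:
> 1. Knowing the past, the adversary picks $x_t$ in the unit ball of $\mathbb R^d$ and a distribution on $[0,1]^K$ with mean $\mu_t$.
> 2. The learner sees $x_t$ and plays $\hat y_t\in[K]$.
> 3. A vector $r_t$ is drawn from the distribution, and the learner sees $r_t(\hat y_t)$.

The learner wants to minimize its regret,
$$R_T=\mathbf E\sum_{t=1}^T\Big(\max_i\mu_t(i)-\mu_t(\hat y_t)\Big).$$
We call it *efficient* if it runs in time polynomial in $K$, $d$, $1/\gamma$ and $T$.

Efficient algorithms usually assume that $\mu_t$ is a simple function of $x_t$. But the right decision can be simple even when the rewards are complicated or change over time. We assume only that a fixed linear classifier identifies a best action with margin $\gamma$.

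Without a limit on computation, this assumption suffices for regret $\widetilde O(K\sqrt T/\gamma)$. One runs Exp4 (Auer et al., 2002) over experts that guess the mistakes of the multiclass Perceptron, as in Ben-David et al. (2009). This takes time $(KT)^{O(K/\gamma^2)}$. We ask what an efficient learner can achieve.

For fixed $K$, our results are as follows. The last column gives the number of rounds that efficient learners need to bring the average regret below $\gamma/128$. Its lower bounds rest on Learning with Errors (LWE).

| Best action | Regret of Algorithm 1 | Rounds needed |
|---|---|---|
| wins by a fixed gap, $K\ge2$ | $2^{O(\log^2(1/\gamma))}\,T^{1-\sqrt\gamma/17}$ | $2^{\gamma^{-1/2\pm o(1)}}$ |
| may be tied, $K\ge3$ | $O(T^{1-\Omega(\gamma)})$ | $2^{\gamma^{-1\pm o(1)}}$ |

With two actions, the first bound holds even with ties. From three actions on, ties make the problem strictly harder.

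The algorithm keeps one kernel Perceptron for each ordered pair of actions. It has low regret whenever the feature space contains a *certificate*, which is a family of non-negative functions indicating how to move from any action to a better one (Section 4). We build certificates by multiplying two polynomials (Section 5). One detects that the current action is wrong, and the other selects its replacement. Section 6 gives the lower bounds.

## 2 Related work

Agarwal et al. (2014) compete with any finite policy class on i.i.d. data, given a cost-sensitive classification oracle. Implementing that oracle for linear policies is NP-hard. Foster and Rakhlin (2020) use a regression oracle instead, but need a model of the rewards. Foster and Krishnamurthy (2018) give an efficient algorithm whose benchmark is a hinge loss, which can exceed the loss of the best policy by $\Omega(T)$.

Separable bandit multiclass classification (Kakade et al., 2008) is the special case in which one action has reward $1$ and the rest have reward $0$. Beygelzimer et al. (2019) give an efficient algorithm with a finite mistake bound for it. They place polynomials of Klivans and Servedio (2008) in the feature space of the rational kernel, with norms independent of $d$, and we use this technique as well. Their learner is told whether its action was optimal. Ours is not, since the optimal reward is unknown and varies from round to round.

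The closest work is by Diakonikolas et al. (2024). They assume that a linear function ranks all the actions and that the mean rewards differ by at least $\Delta$. Their efficient algorithm earns $(1-1/K)\Delta T-o(T)$ more than uniformly random play. This does not give sublinear regret.

With i.i.d. data and full feedback, our problem contains learning halfspaces under Massart noise. Polynomial-time algorithms reach the upper bound on the noise rate rather than the optimal error (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). Superpolynomial lower bounds for doing better hold for statistical queries (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022) and under LWE (Diakonikolas et al., 2022). For three classes, even random classification noise is hard for statistical queries (Diakonikolas et al., 2025).

The best earlier bound we know for reaching the optimal error under a margin is $2^{\widetilde O(1/\gamma)}$, from the agnostic kernel method of Shalev-Shwartz et al. (2011). Our upper bound for ties uses the same kind of approximation. Kanade and Thaler (2014) showed that one-sided approximations save a square root in a different model, reliable learning.

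## 3 Notions of separability

Throughout, $K\ge2$ and $\gamma\in(0,1/2]$.

**Definition 1 (Separable optimal policy).** The adversary is *separable with margin $\gamma$* if there are vectors $w_1,\dots,w_K\in\mathbb R^d$, fixed before the game and satisfying $\|w_i-w_j\|\le1$, such that in every round some maximizer $y_t$ of $\mu_t$ obeys
$$\langle w_{y_t}-w_i,x_t\rangle\ge\gamma\qquad\text{for all } i\ne y_t .$$

We write $g_t(i)=\mu_t(y_t)-\mu_t(i)\in[0,1]$ for the gap of action $i$.

**Definition 2 (Balanced and ranked rewards).** For $\rho\in(0,1]$, the rewards are *$\rho$-balanced* if
$$g_t(i)\ge\rho\, g_t(j)\qquad\text{for all } t,\ \text{all } i\neq y_t \text{ and all } j .$$
They are *ranked* if $\langle w_j-w_i,x_t\rangle>0$ always implies $\mu_t(j)\ge\mu_t(i)$.

If the best action always wins by at least $\Delta$, the rewards are $\Delta$-balanced. Balanced rewards may order the suboptimal actions arbitrarily. For $K=2$, separability alone makes the rewards both $1$-balanced and ranked.

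## 4 Algorithm for adversaries with a certificate

Let $\phi$ map the unit ball into a Hilbert space $V$, and let $k(x,x')=\langle\phi(x),\phi(x')\rangle$.

**Definition 3 (Certificate).** An *$(\varepsilon,B)$-certificate* is a fixed family of functions $f_{ij}(x)=\langle u_{ij},\phi(x)\rangle$, for $i\ne j$, such that $\sum_{i\neq j}\|u_{ij}\|^2\le B^2$ and, in every round,
$$f_{ij}(x_t)\ge0\qquad\text{for all } i\ne j,\tag{1}$$
$$\sum_{j\ne i}f_{ij}(x_t)\big(\mu_t(j)-\mu_t(i)\big)\ge g_t(i)-\varepsilon\qquad\text{for all } i.\tag{2}$$

Think of $f_{ij}$ as the rate at which probability should flow from $i$ to $j$. Condition (2) asks the flow to gain almost the gap of $i$. It may gain far more, and this freedom will lower the degree of our polynomials. Non-negative functions that certify suboptimality were used for noisy halfspaces by Diakonikolas et al. (2020).

Algorithm 1 learns such rates and plays their stationary distribution, as in algorithms for internal regret (Foster and Vohra, 1999; Hart and Mas-Colell, 2000). Its use of a kernel resembles defensive forecasting (Vovk et al., 2005). Negative rates are clipped and then pushed upward, much as Cutkosky and Orabona (2018) handle constraints.

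> **Algorithm 1: Pairwise kernel Perceptron**
>
> Set $\eta=T^{-1/3}$ and $v_{ij}=0$ for all $i\neq j$. For $t=1,2,\dots,T$:
> 1. Compute $\lambda_{ij}=\langle v_{ij},\phi(x_t)\rangle$ and $\lambda^+_{ij}=\max(\lambda_{ij},0)$.
> 2. Find a distribution $\pi_t$ on $[K]$ with $\sum_{i\ne j}\pi_t(i)\lambda_{ij}^+=\pi_t(j)\sum_{i\ne j}\lambda^+_{ji}$ for all $j$.
> 3. With probability $1-\eta$, play $\hat y_t\sim\pi_t$ and go to the next round.
> 4. Otherwise play a uniformly random $\hat y_t$, and set $\hat r(j)=K\,r_t(\hat y_t)\,\mathbf 1[j=\hat y_t]$.
> 5. For all $i\ne j$, add $c_{ij}\phi(x_t)$ to $v_{ij}$. Here $c_{ij}=\pi_t(i)(\hat r(j)-\hat r(i))$ if $\lambda_{ij}\ge0$, and $c_{ij}=\pi_t(i)$ otherwise.

Step 2 asks for a stationary distribution of a continuous-time Markov chain on $K$ states. One always exists and can be found in $O(K^3)$ operations. We store each $v_{ij}$ as a list of its updates, so a round needs at most $T$ kernel evaluations and $O(K^2T+K^3)$ other operations.

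**Theorem 4 (Regret from a certificate).** *Suppose that $k(x_t,x_t)\le2$ for all $t$ and that an $(\varepsilon,B)$-certificate exists. Then Algorithm 1 satisfies*
$$R_T\le\varepsilon T+\big(1+B\sqrt{2K^3}\big)T^{2/3}.$$

Appendix A contains the proof. The algorithm does not depend on $\varepsilon$ or $B$, so the analysis may choose the best certificate for each $T$.

## 5 From separability to certificates

We use the rational kernel of Shalev-Shwartz et al. (2011),
$$k(x,x')=\frac1{1-\frac12\langle x,x'\rangle},\qquad \phi(x)=\big(2^{-q/2}x^{\otimes q}\big)_{q\ge0}.$$
It costs $O(d)$ operations and satisfies $k(x,x)\le2$ on the unit ball.

**Theorem 5 (Regret upper bound).** *There is an absolute constant $c>0$ such that Algorithm 1 with the rational kernel has the following guarantees against any adversary that is separable with margin $\gamma$.*

1. *For $\rho$-balanced rewards, $R_T\le 2^{O(K^2\log^2(1/\gamma)\log(K/\rho))}\;T^{1-\sqrt\gamma/17}$.*
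2. *For ranked rewards, and in particular for $K=2$, $R_T=O(K^{5/2}\,T^{1-\sqrt\gamma/17})$.*
3. *For $\rho$-balanced rewards, also $R_T=O(K^{5/2}\rho^{-1}\,T^{1-c\gamma})$.*
4. *For arbitrary rewards, $R_T=O(K^{5/2}\,T^{1-c\gamma/K})$.*

Part 1 is our main upper bound. It has the following consequence for noisy multiclass classification.

**Corollary 6 (Learning to the Bayes error).** *Consider labeled examples from the unit ball whose Bayes classifier is linear with margin $\gamma$. Suppose that, at each point, the likeliest label leads all others by probability at least $\Delta$. Then a randomized classifier with expected excess error at most $\varepsilon$ can be learned in time*
$$d\cdot2^{O\left(\gamma^{-1/2}\left(K^2\log^2(1/\gamma)\log(K/\Delta)+\log(1/\varepsilon)\right)\right)}.$$

To obtain it, give reward $1$ to the observed label and $0$ to the others, and output the decision rule of a uniformly random round. The expected excess error is $R_T/T$, which part 1 bounds.

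### 5.1 Proof of Theorem 5

**Overview.** Put $z_{ij}=\langle w_i-w_j,x\rangle\in[-1,1]$. We say that $x$ *has class $y$* if $z_{yi}\ge\gamma$ for all $i\ne y$. Our certificates are polynomials in the $z_{ij}$.

The obvious choice is to let $f_{ij}$ approximate the indicator of class $j$. This works for all rewards, but its degree is of order $1/\gamma$. For balanced rewards, less is needed. If $i\ne y_t$, then $\mu_t(j)-\mu_t(i)\ge-g_t(j)\ge-g_t(i)/\rho$. Non-negative rates therefore satisfy
$$\sum_{j\ne i}f_{ij}\cdot\big(\mu_t(j)-\mu_t(i)\big)\ \ge\ g_t(i)\Big(f_{iy_t}-\frac1\rho\sum_{j\ne i,y_t}f_{ij}\Big).\tag{3}$$
So the rates toward wrong actions can be huge, provided that the rate toward $y_t$ is larger still. Only the rates out of $y_t$ must be small.

We take $f_{ij}$ proportional to a product $Q_iP_j$. The *detector* $Q_i$ is small on class $i$ and large on the other classes. The *selector* $P_j$ dominates the other selectors on class $j$. The common scale of the selectors varies with $x$, but only over a quasipolynomial range. A detector of degree $\widetilde O(\gamma^{-1/2})$ overcomes this variation.

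To control norms, define the *weight* of a polynomial $P=\sum_\alpha c_\alpha z^\alpha$ by
$$\operatorname{wt}(P)=\sum_\alpha|c_\alpha|\,2^{|\alpha|},$$
where $|\alpha|$ is the degree of the monomial. Weight is subadditive and submultiplicative. Also, $|P|\le\operatorname{wt}(P)$ when all variables lie in $[-1,1]$.

**Lemma 7 (Norm bound).** *Every polynomial $P$ in the $z_{ij}$ equals $\langle u,\phi(x)\rangle$ for some $u$ with $\|u\|\le\operatorname{wt}(P)$.*

**Lemma 8 (One-sided threshold).** *Let $m=\lceil\gamma^{-1/2}\rceil$ and let $\ell\ge0$ be an integer. There is a univariate polynomial $C\ge0$ with $C\le1$ on $[-1,0]$, $C\ge4^\ell$ on $[\gamma,1]$, and $\operatorname{wt}(C)\le7^{2m\ell}$.*

**Lemma 9 (Selectors).** *There are non-negative polynomials $P_1,\dots,P_K$ of weight at most $W=2^{O(K^2\log^2(1/\gamma)\log(K/\rho))}$ such that, at every point of class $y$,*
$$P_y-\frac1\rho\sum_{j\ne y}P_j\ge\frac12 .$$

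**Lemma 10 (Two-sided threshold).** *For each integer $\ell\ge1$ there is a polynomial $S:[-1,1]\to[0,1]$ with $S\le e^{-\ell/4}$ on $[-1,-\gamma]$, $S\ge1-e^{-\ell/4}$ on $[\gamma,1]$, and $\operatorname{wt}(S)\le2^{O(\ell/\gamma)}$.*

We prove the lemmas in Appendix B and assemble the certificates in Appendix C.

## 6 Lower bound for efficient algorithms

We use the subexponential hardness of LWE (Regev, 2009), stated on the torus and with a secret of signs. Reductions from the usual form of LWE to this one, with a logarithmic loss in dimension, are given by Micciancio (2018) and Gupte et al. (2022). As is customary, real numbers carry $\operatorname{poly}(n)$ bits and we suppress rounding.

**Assumption 11 (Subexponential LWE).** Let $s$ be uniform in $\{\pm1\}^n$. An LWE sample is $(a,\langle a,s\rangle+e\bmod1)$, where $a$ is uniform in $[0,1)^n$ and $e\sim N(0,n^{-2})$. For every $\beta<1$, every randomized algorithm with running time $2^{n^\beta}$ has advantage below $1/3$, for all large $n$, in distinguishing a stream of such samples from a stream of uniform samples.

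**Theorem 12 (Regret lower bound).** *Suppose Assumption 11 holds. Fix $K$ and one of two settings:*

1. *$K\ge2$, the best action always wins by at least $1/4$, and $\kappa=1/2$;*
2. *$K\ge3$, ties are allowed, and $\kappa=1$.*

*For every efficient learner and every $\delta\in(0,\kappa)$, there are arbitrarily small $\gamma$ with the following property. For every $T\le2^{\gamma^{\delta-\kappa}}$, some i.i.d. adversary of this setting, separable with margin $\gamma$ in dimension $d\le1/\gamma$, forces*
$$R_T\ge\gamma T/128.$$

In particular, no efficient learner guarantees
$$R_T\le2^{\gamma^{-a}}\,T^{1-\gamma^{b}}$$
for constants $a,b>0$ with $a+b<\kappa$. Indeed, take $\delta<\kappa-a-b$ and the largest permitted $T$. The guarantee would make $R_T/T$ smaller than any power of $\gamma$. Thus neither $\sqrt\gamma$ in parts 1 and 2 of Theorem 5 nor $\gamma$ in part 4 can be replaced by a smaller power of $\gamma$, even with a leading factor of $2^{\gamma^{-o(1)}}$.

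The proof is in Appendix D. In both instances, a risky action is best in a thin hidden slab, and a safe action is best elsewhere. If two safe actions may tie, each can take one side of the slab, and linear scores suffice. A single safe action needs a quadratic score, which squares the margin.

**Remark.** Two questions remain. We do not know the right dependence on $K$ when $K$ grows with $1/\gamma$. Also, Theorem 12 does not exclude regret $F(\gamma)\sqrt T$. It shows only that $F$ would have to be as large as $2^{\gamma^{-\kappa+o(1)}}$.

## A Proof of Theorem 4

Regard $v=(v_{ij})$ and $u=(u_{ij})$ as vectors in a direct sum of copies of $V$. Set $c_{ij}=0$ in rounds without an update. We bound the final $\|v\|$ from above and $\langle u,v\rangle$ from below.

In a round with an update,
$$\sum_{i\ne j}\lambda_{ij}c_{ij}=\sum_{i\ne j}\pi_t(i)\lambda_{ij}^+\big(\hat r(j)-\hat r(i)\big)+\sum_{\lambda_{ij}<0}\pi_t(i)\lambda_{ij}\le0 .$$
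The first sum on the right vanishes, because step 2 makes the coefficient of every $\hat r(j)$ zero.

Next, $|c_{ij}|\le K\pi_t(i)$, so $\sum_{i\ne j}c_{ij}^2\le K^3$. An update therefore increases $\|v\|^2$ by
$$2\sum_{i\ne j}\lambda_{ij}c_{ij}+k(x_t,x_t)\sum_{i\ne j}c_{ij}^2\le2K^3 .$$
There are $\eta T$ updates in expectation. Hence the final vector satisfies
$$\mathbf E\|v\|\le\sqrt{2K^3\eta T}.\tag{4}$$

Now condition on the past and on $x_t,\mu_t$. Given that an update occurs, $\hat r$ has mean $\mu_t$. In both cases of step 5,
$$\mathbf E[c_{ij}]\ge\eta\,\pi_t(i)\big(\mu_t(j)-\mu_t(i)\big),$$
where the second case uses $\mu_t(j)-\mu_t(i)\le1$. By (1) and (2), the expected increase of $\langle u,v\rangle$ is
$$\sum_{i\ne j}f_{ij}(x_t)\,\mathbf E[c_{ij}]\ge\eta\Big(\sum_i\pi_t(i)g_t(i)-\varepsilon\Big).$$

Sum over $t$, and apply $\langle u,v\rangle\le B\|v\|$ and (4). This gives
$$\mathbf E\sum_t\sum_i\pi_t(i)g_t(i)\le\varepsilon T+B\sqrt{2K^3T/\eta}.$$
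Uniform play adds at most $\eta T$ to the regret. Substituting $\eta=T^{-1/3}$ proves the theorem. ∎

## B Proofs of Lemmas 7–10

Let $\mathsf T_m$ denote the Chebyshev polynomials, given by $\mathsf T_0=1$, $\mathsf T_1(z)=z$ and $\mathsf T_{m+1}=2z\mathsf T_m-\mathsf T_{m-1}$. We use the standard facts that $|\mathsf T_m|\le1$ on $[-1,1]$ and that $\mathsf T_m(1+z)\ge1+m^2z$ for $z\ge0$.

**Proof of Lemma 7.** A monomial of degree $q$ has the form $\prod_{a=1}^q\langle b_a,x\rangle$ with $\|b_a\|\le1$. It is the inner product of $\phi(x)$ with $2^{q/2}\,b_1\otimes\dots\otimes b_q$, a vector of norm at most $2^q$. Sum over the monomials. ∎

**Proof of Lemma 8.** Following Klivans and Servedio (2008), take $C(z)=\mathsf T_m(1+z)^{2\ell}$. The bounds on its values follow from the two facts above and $m^2\gamma\ge1$. Since $\operatorname{wt}(2(1+z))=6$, the recurrence gives $\operatorname{wt}(\mathsf T_m(1+z))\le7^m$ by induction. ∎

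**Proof of Lemma 9.** Let $L=\lceil\log_2(1/\gamma)\rceil$, $h=\lceil\log_9(4K/\rho)\rceil$ and $\delta=9^{-h}$, so that $\delta\le\rho/(4K)$. As in the rational approximations of Newman (1964) and Beigel et al. (1995), put
$$N(z)=\prod_{q=1}^L(1+2^qz)^{2h},\qquad M(z)=N(z)+N(-z),\qquad H(z)=\frac{N(z)}{M(z)}.$$
We have $N\ge0$ everywhere and $N\ge1$ on $[0,\infty)$. So $M$ is even and at least $1$, $H$ takes values in $[0,1]$, and $H(z)+H(-z)=1$.

Let $z\in[\gamma,1]$. Every $q$ satisfies $|1-2^qz|\le1+2^qz$. Some $q\in[L]$ has $2^qz\in[1,2]$, and for that $q$ the ratio of the two sides is at most $1/3$. Thus $N(-z)\le\delta N(z)$, and
$$H(-z)\le\delta,\qquad H(z)\ge1-\delta .$$

With $\{a,b\}$ ranging over unordered pairs of distinct actions, define
$$P_j=\prod_{a\ne j}N(z_{ja})\prod_{\{a,b\}\not\ni j}M(z_{ab}),\qquad Z=\prod_{\{a,b\}}M(z_{ab})\ge1 .$$
Then $P_j=Z\prod_{a\ne j}H(z_{ja})$. At a point of class $y$, we get $P_y\ge(1-K\delta)Z$. For $j\neq y$, the factor $H(z_{jy})$ gives $P_j\le\delta Z$. No margin between two suboptimal actions is needed here. It follows that
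$$P_y-\frac1\rho\sum_{j\ne y}P_j\ge\Big(1-\frac{2K\delta}\rho\Big)Z\ge\frac12 .$$

Finally, $\operatorname{wt}(N)\le\prod_{q=1}^L2^{2h(q+2)}\le2^{6hL^2}$, so $\operatorname{wt}(M)\le2^{7hL^2}$. Each $P_j$ has $\binom K2$ factors, so we may take $W=2^{4hL^2K^2}$. ∎

**Proof of Lemma 10.** Consider the function that equals $1/8$ on $[-1,-\gamma]$, equals $7/8$ on $[\gamma,1]$, and is linear in between. Jackson's theorem says that a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\lambda/D)$ of a polynomial of degree $D$. So our function is within $1/8$ of a polynomial $S_0$ of degree $O(1/\gamma)$. Then $S_0$ maps $[-1,1]$ into $[0,1]$, is at most $1/4$ on $[-1,-\gamma]$, and is at least $3/4$ on $[\gamma,1]$.

Let $S(z)$ be the probability that a majority of $2\ell+1$ independent coins with bias $S_0(z)$ land heads. This is a polynomial of degree $D=O(\ell/\gamma)$. Hoeffding's inequality gives the bounds on its values.

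Since $|S|\le1$ on $[-1,1]$, its coefficients in the Chebyshev basis are at most $2$ in absolute value. The recurrence gives $\operatorname{wt}(\mathsf T_m)\le5^m$. Hence $\operatorname{wt}(S)\le3\cdot5^D$. ∎

## C Proof of Theorem 5

Fix a round and drop the index $t$. All the rates below are non-negative, so (1) holds. By Lemma 7, we may take $B=K\max_{i\neq j}\operatorname{wt}(f_{ij})$.

For parts 1 and 2, let $\ell=\lfloor\ln T/(6m\ln7)\rfloor$ and let $C$ be as in Lemma 8. Since $m\le2\gamma^{-1/2}$ and $\ln4/(12\ln7)>1/17$,
$$7^{2m\ell}\le T^{1/3},\qquad4^{-\ell}\le4\,T^{-\sqrt\gamma/17}.\tag{5}$$

**Part 1.** Define
$$Q_i=\sum_{a\ne i}C(z_{ai}),\qquad f_{ij}=2\cdot4^{-\ell}Q_iP_j,\qquad\varepsilon=2K^2W4^{-\ell}.$$
We check (2) in two cases.

- If $i=y$, every $z_{ai}$ is negative, so $Q_i\le K$. Also $P_j\le W$. Hence $\sum_jf_{ij}\le\varepsilon$, which gives (2) because $g(y)=0$.
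- If $i\ne y$, then $Q_i\ge C(z_{yi})\ge4^\ell$. By (3) and Lemma 9, the left side of (2) is at least $g(i)\cdot2\cdot4^{-\ell}Q_i\cdot\frac12\ge g(i)$.

The weight bounds and (5) give $B\le\varepsilon\,7^{2m\ell}\le\varepsilon T^{1/3}$. By Theorem 4,
$$R_T\le T^{2/3}+\big(1+\sqrt{2K^3}\big)\varepsilon T.\tag{6}$$
The second inequality of (5) now gives part 1.

**Part 2.** Take $f_{ij}=4^{-\ell}C(z_{ji})$ and $\varepsilon=K4^{-\ell}$. The terms of (2) with $z_{ji}>0$ are non-negative, because the rewards are ranked. If $i\ne y$, one of them is the term $j=y$, which is at least $g(i)$. Each term with $z_{ji}\le0$ is at least $-4^{-\ell}$. So (2) holds. Again $B\le\varepsilon T^{1/3}$, and (5) and (6) give the bound.

**Part 3.** Let $\ell=\lfloor\ln T/(6\ln3)\rfloor$ and $\delta=e^{-\gamma\ell/2}$, so that $\delta\le2T^{-\gamma/14}$. If $\delta>\rho/(2K)$, the claim follows from $R_T\le T\le 2K\delta T/\rho$.

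Otherwise take $f_{ij}=2(1+z_{ji})^\ell$ and $\varepsilon=2K\delta$. If $i=y$, every $f_{ij}$ is at most $2\delta$, so (2) holds. If $i\ne y$, then $f_{iy}\ge2$, and for $j\ne i,y$,
$$1+z_{ji}\le1+z_{yi}-\gamma\le(1-\gamma/2)(1+z_{yi}).$$
Thus $f_{ij}\le\delta f_{iy}$, and (3) gives (2). Since $B\le2K3^\ell\le2KT^{1/6}$, Theorem 4 yields
$$R_T\le2K\delta T+O(K^{5/2}T^{5/6}).\tag{7}$$

**Part 4.** Let $\ell=\lfloor c_0\gamma\ln T/K\rfloor$ for a small absolute constant $c_0$. Let $\delta=e^{-\ell/4}$, so that $\delta\le2T^{-c_0\gamma/(4K)}$. If $2K\delta>1$, the claim follows from $R_T\le T\le2K\delta T$.

Otherwise $\ell\ge1$. With $S$ from Lemma 10, take
$$f_{ij}=2\prod_{a\ne j}S(z_{ja}).$$
Then $f_{iy}\ge2(1-K\delta)\ge1$ for $i\neq y$, and $f_{ij}\le2\delta$ for $j\ne y$. So (2) holds with $\varepsilon=2K\delta$. For small enough $c_0$ we have $B\le2K\cdot2^{O(K\ell/\gamma)}\le2KT^{1/6}$, and (7) holds again. ∎

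## D Proof of Theorem 12

We lift LWE samples from the torus to $\mathbb R^n$, as Gupte et al. (2022) do with Gaussians. We then use rejection sampling to concentrate them near parallel hyperplanes, as in Bruna et al. (2021). To single out the central hyperplane, we make the reward test whether a random prime divides the index of the hyperplane.

Let $n$ be large and even, and let $\Lambda=\lceil\log_2^2n\rceil$. Write $|\xi|_{\mathbb Z}$ for the distance from $\xi$ to the nearest integer. We use the probability density
$$\psi(\xi)=\frac34\left(\frac{\sin(\pi\xi/2)}{\pi\xi/2}\right)^4 .$$
It is even and has variance $3/\pi^2<1/2$. Its Fourier transform is a multiple of the fourfold convolution of $\mathbf 1_{[-1/4,1/4]}$, so it vanishes outside $(-1,1)$. Hence, for $\xi\sim\psi$ and any real $A\ge1$, all nonconstant Fourier coefficients of the law of $A\xi\bmod1$ are zero. That is, $A\xi\bmod1$ is exactly uniform.

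### D.1 Transforming a sample

Given $(a,b)\in[0,1)^n\times[0,1)$, proceed as follows.

1. Draw a uniformly random prime $p\le\Lambda$.
2. Draw $u\sim\psi^{\otimes n}$ conditioned on $(\Lambda/p)u\equiv a\pmod1$. This is done one coordinate at a time.
3. Add independent $N\big(0,(\Lambda^2/p^2-1)/n^2\big)$ noise to $b$, modulo $1$, and call the result $b'$.
4. Keep the sample only if $\|u\|^2\le n$ and $|pb'|_{\mathbb Z}\le1/8$.
5. Output $u$ and the bit $Y=\mathbf 1\big[\,|b'|_{\mathbb Z}\le1/(8p)\,\big]$.

Since $a$ is uniform, the vector $u$ in step 2 has law $\psi^{\otimes n}$ and is independent of $p$.

In the bandit instance, the context is a function of $u$. The *risky* action has reward $Y$, each *safe* action has reward $1/2$, and any remaining actions have reward $0$.

**Uniform samples.** Here $b'$ is uniform and independent of $(u,p)$, so a sample is kept with probability at least $1/8$. The kept values of $b'$ form $p$ arcs of equal length, and $Y=1$ on exactly one of them. Thus every action has mean reward at most $1/2$, whatever the context.

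**LWE samples.** Put $\tau=\Lambda\langle u,s\rangle$. Since $s$ has integer entries,
$$b'\equiv\frac{\tau+\nu}p\pmod1,$$
where $\nu\sim N(0,\Lambda^2/n^2)$ and $u,\nu,p$ are independent. For large $n$, the event $|\nu|>1/8$ has probability at most $2^{-n}$. We define the *ideal instance* for $s$ by conditioning $\nu$ on $|\nu|\le1/8$.

In the ideal instance, a kept sample has $|\tau+\nu-J|\le1/8$ for some integer $J$. Therefore
$$|\tau-J|\le1/4,\qquad Y=\mathbf 1[p\text{ divides }J].\tag{8}$$
In particular, $u$ determines $J$. Step 4 depends only on $(u,\nu)$, so $p$ remains uniform and independent of $u$ among the kept samples.

If $J=0$, then $Y=1$. If $J\neq0$, then $|J|\le\Lambda n$, so $J$ has at most $\log_2(\Lambda n)$ prime factors. There are $\Omega(\Lambda/\log\Lambda)$ primes up to $\Lambda$. So for large $n$,
$$\mathbf E[Y\mid u]=1\ \text{ if }J=0,\qquad\mathbf E[Y\mid u]\le1/4\ \text{ if }J\ne0.\tag{9}$$

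### D.2 The central slab has noticeable mass

We claim that an ideal sample is kept and has $J=0$ with probability at least
$$\theta=\frac1{128\Lambda n}.$$

Split $u$ and $s$ into halves $(u',u'')$ and $(s',s'')$. Since $\psi$ is even, the pairs $(\langle u',s'\rangle,\|u'\|)$ and $(-\langle u'',s''\rangle,\|u''\|)$ are independent and identically distributed. By Markov's inequality, $\|u'\|^2\le n/2$ with probability at least $1/2$. In that event $|\langle u',s'\rangle|\le n/2$.

Cut $[-n/2,n/2]$ into $16\Lambda n$ intervals of length $1/(16\Lambda)$. By the Cauchy–Schwarz inequality, with probability at least $1/(64\Lambda n)$, both halves have squared norm at most $n/2$ and the two signed inner products fall in the same interval. Then $\|u\|^2\le n$ and $|\tau|\le1/16$. Independently, $|\nu|\le1/16$ with probability at least $1/2$. This proves the claim.

By (9), the optimal policy of the ideal instance earns at least $1/2+\theta/2$ per round.

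### D.3 Separability

In both settings, the risky action has weight vector $0$ and hence score $0$. Actions with reward $0$ have weight vector $(0,-1/2)$. For the contexts below, their score is $-1/(2\sqrt2)$.

**Setting 1.** Use one safe action, and let
$$x=\frac1{\sqrt2}\Big(\frac{u\otimes u}n,\,1\Big),\qquad w=\frac12\Big(\frac{s\otimes s}n,\,-\frac1{4\Lambda^2n^2}\Big).$$
The safe action has score
$$\langle w,x\rangle=\frac{\tau^2-1/4}{2\sqrt2\,\Lambda^2n^2}.$$
By (8), the numerator is at most $-3/16$ when $J=0$ and at least $5/16$ otherwise. By (9), the instance is separable with margin $\gamma=(4\Lambda n)^{-2}$, and the best action wins by at least $1/4$.

**Setting 2.** Use two safe actions, and let
$$x=\frac1{\sqrt2}\Big(\frac u{\sqrt n},\,1\Big),\qquad w_\pm=\frac12\Big(\pm\frac s{\sqrt n},\,-\frac1{2\Lambda n}\Big).$$
The safe actions have scores
$$\langle w_\pm,x\rangle=\frac{\pm\tau-1/2}{2\sqrt2\,\Lambda n}.$$
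When $J=0$, both numerators are at most $-1/4$. Otherwise one is at least $1/4$ and the other is negative. By (9), the instance is separable with margin $\gamma=(12\Lambda n)^{-1}$.

In both settings, $\|x\|\le1$ and any two weight vectors are within distance $1$. Moreover,
$$d\le1/\gamma,\qquad\gamma^{-\kappa}\le12\Lambda n,\qquad\gamma/128\le\theta/4 .$$

### D.4 The distinguisher

Let $T_{\max}=2^{\gamma^{\delta-\kappa}}$. For large $n$, we have $T_{\max}\le2^{n^{1-\delta/(2\kappa)}}$.

Suppose the theorem fails. Then for every large even $n$ there is a $T\le T_{\max}$ at which the learner has regret below $\theta T/4$ on all ideal instances. By D.2, its expected average reward on each of them exceeds $1/2+\theta/4$. On uniform samples, its expected average reward is at most $1/2$ for every $T$.

For each $T\le T_{\max}$, the distinguisher plays $\lceil32n/\theta^2\rceil$ games of length $T$ against the learner, using fresh transformed samples. It answers "LWE" if, for some $T$, the average reward over these games exceeds $1/2+\theta/8$.

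The games are independent given $s$. By Hoeffding's inequality, each average is within $\theta/8$ of its mean, except with probability $2e^{-n}$. A union bound over $T$ shows that the answer is correct with probability $1-o(1)$, both on ideal instances and on uniform samples.

Samples are kept with probability at least $\theta$. So by Markov's inequality, we can stop after $\operatorname{poly}(n,T_{\max})$ samples and steps, losing only $o(1)$ in success probability. This number is $o(2^n)$, so replacing ideal samples by true LWE samples loses another $o(1)$. It is also at most $2^{n^\beta}$ for some $\beta<1$. This contradicts Assumption 11. ∎
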